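\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\avg}{\frac1M\sum_{m\in[M]}}
\DeclareMathOperator{\spn}{span}

\title{When Do Dissimilar Machines Optimize Well Together:\\ The Role of Hessian Commutators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Federated learning trains one model on data that stay on $M$ separate machines, and its main cost is the number of times these machines communicate. \textbf{Local SGD}~\cite{mcmahan} lowers this cost by letting every machine take $K$ gradient steps between two averaging steps. The thesis of Patel~\cite{thesis} explains when this works in terms of the \emph{second-order heterogeneity} $\tau$, the largest distance between the Hessians of two machines. For $\mu$-strongly convex quadratics, the best possible number of rounds is of order $\sqrt{\tau/\mu}$, up to logarithms~\cite{as15,disco}.

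One detail of the thesis suggests that $\tau$ misses something. Its first example of a difficult problem has two diagonal Hessians that are as far apart as possible, yet a suitable outer step-size solves it in one round. The example yields a lower bound only after one Hessian is \emph{rotated}. The rotation makes $\tau$ smaller, but it stops the Hessians from commuting. This leads to our question.
\begin{center}
\textbf{How many rounds are needed when the Hessians are far apart but nearly commute?}
\end{center}
Suppose that the Hessians satisfy $\norm{A_mA_n-A_nA_m}\le\gamma^2$, so that $\gamma$ has the units of a curvature. We show that for quadratics the dimension-free answer is, up to logarithmic factors,
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\left\{\sqrt{\frac{\tau}{\mu}},\ \ \sqrt M+M^{3/8}\sqrt{\frac{\gamma}{\mu}}\right\}.
\end{equation}

\subsection{Contributions of this Paper}
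\begin{itemize}
\item \textbf{The min-max complexity under bounded commutators.} Theorems~\ref{thm:lb} and~\ref{thm:ub} show that $\tilde\Theta(\Gamma)$ rounds are necessary and sufficient. The lower bound holds for linear-span algorithms with unlimited local computation and unlimited messages. With arbitrarily small gradient noise, it holds for all randomized algorithms with bounded queries (Theorem~\ref{thm:rand}).

\item \textbf{An inequality for nearly commuting matrices.} Lemma~\ref{lem:key} turns a bound on commutators into a bound on gradient dissimilarity. It is the source of the exponent $3/8$. It also bounds the fixed-point discrepancy of Local SGD without reference to $\tau$ or to the smoothness constant (Corollary~\ref{cor:fixed}).

\item \textbf{A faster rate for the vanilla algorithm.} For convex quadratics with a shared optimum, heterogeneity costs noiseless Local SGD a term of order $\sqrt M\gamma/R^{3/4}$ after $R$ rounds, plus a term exponentially small in $R/M$. The dependence on $\gamma$ and $R$ in the first term cannot be improved (Theorem~\ref{thm:vanilla}).
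\end{itemize}

\subsection{Outline and Relevant References}
Section~\ref{sec:setting} gives the setting, Section~\ref{sec:lb} the lower bounds, and Section~\ref{sec:ub} the upper bounds. Proofs that are not given there appear in the appendices.

The rate $\sqrt{\tau/\mu}$ is due to Arjevani and Shamir~\cite{as15} for the lower bound, and to Zhang and Xiao~\cite{disco} and Kovalev et al.~\cite{kovalev} for the upper bound. Since the thesis appeared, the dependence on $\tau$ has been sharpened for Local SGD~\cite{patel26} and for SCAFFOLD~\cite{scaffold26}. When $\tau$ is comparable to the smoothness constant, none of these guarantees improves on accelerated gradient descent.

The closest earlier work is on alternating-direction methods. For a sum of two exactly commuting positive definite matrices, these methods need only logarithmically many local solves in the condition number~\cite{pr,wachspress}. There are versions for three matrices~\cite{douglas} and for particular non-commuting differential operators~\cite{widlund}. Commutators also control the error of product formulas~\cite{childs}. We know of no earlier bound on communication rounds in terms of $\gamma$ and $M$. The problem does not reduce to the commuting case by perturbation, because three nearly commuting Hermitian matrices need not be close to commuting ones~\cite{davidson}.

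\section{Formal Setting and Some First Observations}\label{sec:setting}

This section defines the problem class and the algorithm class, and then compares $\gamma$ with $\tau$ on small examples. Norms are Euclidean or spectral, and $[X,Y]:=XY-YX$.

\subsection{Problems and Algorithms}
There are $M\ge2$ machines. Machine $m$ holds $F_m(x)=\frac12\ip{x}{A_mx}-\ip{b_m}{x}$ on $\rr^d$, where $A_m$ is symmetric and $d$ is unrestricted. We write $F$, $A$ and $b$ for the averages over the machines. All algorithms start at $0$.

\begin{assumption}[Regularity]\label{ass:reg}
For all $m$ we have $\mu I\preceq A_m\preceq HI$, and $F$ has a minimizer $x^\star$ with $\norm{x^\star}\le B$.
\end{assumption}
\begin{assumption}[Second-order Heterogeneity]\label{ass:tau}
For all $m,n$ we have $\norm{A_m-A_n}\le\tau$.
\end{assumption}
\begin{assumption}[Bounded Commutators]\label{ass:gamma}
For all $m,n$ we have $\norm{[A_m,A_n]}\le\gamma^2$.
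\end{assumption}
Unless we say otherwise, $0<\mu\le\tau$ and $\kappa:=H/\mu$.

\begin{definition}[Linear-span Algorithms]
Let $\mathcal K_0:=\spn\{b_1,\dots,b_M\}$ and
\[
\mathcal K_{r+1}:=\spn\{A_m^kw:\ m\in[M],\ k\ge0,\ w\in\mathcal K_r\}.
\]
An algorithm is a linear-span algorithm if its output after $R$ rounds lies in $\mathcal K_R$.
\end{definition}
In each round, every machine may thus apply any function of its own Hessian to everything communicated so far. This covers local gradient steps, control variates, momentum and exact proximal steps.

We call Local SGD with exact gradients \emph{Local GD}. In one round, every machine takes $K$ steps of size $\eta$ from the current model, and the server moves by $\beta$ times the average displacement. If $x_m^\star$ minimizes $F_m$, the round is the map
\begin{equation}\label{eq:lgd}
x\mapsto x-\frac{\beta}{M}\sum_{m\in[M]}C_m(x-x_m^\star),\qquad C_m:=I-(I-\eta A_m)^K .
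\end{equation}
We write $C$ for the average of the $C_m$. The vanilla algorithm has $\beta=1$.

\subsection{Is a Large Second-order Heterogeneity Always Harmful?}
The example in~\cite[Section 2.5.1]{thesis} has $\mu=0$, a shared minimizer, $A_1=\mathrm{diag}(H,0)$ and $A_2=\mathrm{diag}(0,H)$. Here $\tau=H$ and $\gamma=0$. It is easy for a general reason. Take any commuting positive semi-definite Hessians with a shared minimizer, and let $K\to\infty$ with $\eta=1/H$. The $C_m$ tend to commuting projections, so the eigenvalues of $C$ tend to multiples of $1/M$. The outer step-sizes $\beta_r=M/r$, $r\in[M]$, then remove the error exactly, however ill-conditioned the problem is.

\begin{remark}[$\gamma$ vs.\ $\tau$]
Consider regression with Hessians $I+hw_mw_m^T$ for unit vectors $w_m$, as in the experiments of~\cite[Section 5.4]{thesis}. For two machines at angle $\vartheta\in[0,\pi/2]$, we have $\tau=h\sin\vartheta$ and $\gamma=h\sqrt{\sin\vartheta\cos\vartheta}$. So $\tau\ll\gamma$ when the machines emphasize nearly the same feature, and $\gamma\ll\tau$ when they emphasize nearly orthogonal features.
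\end{remark}

\section{Lower Bounds for Nearly Commuting Hessians}\label{sec:lb}

In this section we show that every term of~\eqref{eq:Gamma} is necessary. We describe the hard instance here and give the proofs in Appendix~\ref{app:lb}.

\paragraph{Relevant References.} We use the fact that approximating the OR of $M$ bits requires polynomials of degree $\Omega(\sqrt M)$~\cite{ns}, through a variant of \v{S}palek's dual polynomial~\cite{spalek}. The decay of such dual polynomials was exploited before by Bun and Thaler~\cite{bt}. Chains with geometrically decaying solutions are classical~\cite{nesterov,as15}. The extension to randomized algorithms combines random rotations~\cite{ws} with an oracle that rarely reveals new directions~\cite{acdfsw}.

\begin{theorem}[Lower Bound for Linear-span Algorithms]\label{thm:lb}
There is a numerical constant $c_1>0$ with the following property. Let $M\ge2$, $0<\mu\le\tau\le H/2$, $\gamma\ge0$, $B>0$ and $R\ge1$. In each case below, there is an instance satisfying Assumptions~\ref{ass:reg}--\ref{ass:gamma} on which every $\hat x\in\mathcal K_R$ obeys the stated bound.
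\begin{enumerate}
\item[(a)] If $R\le c_1\Gamma$, then $\norm{\hat x-x^\star}\ge c_1B$.
\item[(b)] If $\tau\ge4M\mu$ and $\gamma\ge12M^{1/4}\mu$, then $\norm{\hat x-x^\star}\ge c_1B\,e^{-R/(c_1\Gamma)}$.
\end{enumerate}
\end{theorem}

The instance is a chain of blocks, each with coordinates indexed by $z\in\{0,1\}^M$. Machine $m$ has extra curvature $h$ on the coordinates with $z_m=1$. These curvatures commute, and the only coordinate that no machine penalizes is $z=0$. Isolating it amounts to computing an OR across the machines. We find two unit vectors $u,v$ that both have a constant overlap with this coordinate, but such that everything computed from $u$ in about $\sqrt M$ rounds is orthogonal to $v$.

A term of strength $h/M$, common to all machines, joins the vector $v$ of each block to the vector $u$ of the next. The solution then extends over about $\sqrt{h/(M\mu)}$ blocks, and crossing them takes $\sqrt{h/\mu}$ rounds. Finally, $u$ and $v$ are concentrated on strings with few ones, so the curvature of a single machine acts on a part of them of norm only $O(M^{-1/2})$. The commutators are therefore of order $h\cdot(h/M)\cdot M^{-1/2}$. This allows $h\approx\gamma M^{3/4}$, which gives the exponent $3/8$.

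\begin{theorem}[Lower Bound for Randomized Algorithms]\label{thm:rand}
In the setting of Theorem~\ref{thm:lb}, fix any $\sigma>0$, $K\ge1$ and $\varrho<\infty$. Consider any randomized $R$-round algorithm in which each machine makes $K$ stochastic gradient queries per round, messages are arbitrary, and all queries and the output have norm at most $\varrho$. In sufficiently high dimension, there is an instance satisfying Assumptions~\ref{ass:reg}--\ref{ass:gamma}, with unbiased oracles of variance at most $\sigma^2$, on which the error is at least half the bound of Theorem~\ref{thm:lb} with probability at least $3/4$.
\end{theorem}

\begin{remark}[When Do Commutators Help?]
The rate $\Gamma$ improves on $\sqrt{\tau/\mu}$ exactly when $M\ll\tau/\mu$ and $\gamma^2\ll\tau^2M^{-3/2}$. In particular, commutators of size $H^2M^{-3/2}$ are already as harmful as arbitrary ones.
\end{remark}

\section{Upper Bounds using Commutators}\label{sec:ub}

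We first prove a matrix inequality and apply it to the fixed point of Local GD. We then use it to match Theorem~\ref{thm:lb} with an algorithm in which the machines only run Local GD. Finally, we analyze the vanilla algorithm.

\paragraph{Relevant References.} Viewing Local GD as gradient descent on a surrogate with Hessian $C$ goes back to Charles and Kone\v{c}n\'y~\cite{ck}; see also~\cite[Chapter 4]{thesis}. Our algorithm is a multigrid V-cycle~\cite{bh} with the polynomial smoother analyzed by Lottes~\cite{lottes}. Its levels come from doubling $K$, which resembles the repeated squaring of Peng and Spielman~\cite{ps}. The V-cycle argument is standard. The new step is to derive its hypothesis from Assumption~\ref{ass:gamma}, with the right power of $M$.

\subsection{From Commutators to Gradient Dissimilarity}

\begin{lemma}[Commutator Inequality]\label{lem:key}
Let $A_1,\dots,A_M$ be positive semi-definite matrices with average $A$ that satisfy Assumption~\ref{ass:gamma}. Then for all $y$,
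\[
\Big(\avg\norm{A_my}^2\Big)^{1/2}\le\sqrt M\,\norm{Ay}+\sqrt2\,M^{1/4}\gamma\,\norm{y}.
\]
\end{lemma}
\begin{proof}
Fix $\theta>0$ and let $W:=(A+\theta I)^{1/2}$. The matrix $X_m:=[W,A_m]$ solves $WX_m+X_mW=[A,A_m]$. Hence
\[
X_m=\int_0^\infty e^{-sW}[A,A_m]e^{-sW}\,ds\qquad\text{and}\qquad\norm{W^{-1}X_m}\le\frac{\gamma^2}{2\theta}.
\]
Next, $A_m\preceq MW^2$ gives $\norm{A_m^{1/2}W^{-1}}^2\le M$, so $A_mW^{-2}A_m\preceq MA_m$. Therefore
\[
\avg\norm{W^{-1}A_mWy}^2\le M\ip{Wy}{AWy}\le M\norm{(A+\theta I)y}^2 .
\]
Since $A_m=W^{-1}A_mW+W^{-1}X_m$, Minkowski's inequality bounds the left side of the lemma by
\[
\sqrt M\norm{Ay}+\Big(\sqrt M\theta+\frac{\gamma^2}{2\theta}\Big)\norm y .
\]
Taking the infimum over $\theta>0$ finishes the proof.
\end{proof}

We will also apply this lemma to the matrices $C_m$, which inherit both heterogeneity assumptions.

\begin{lemma}[Local Steps Preserve the Assumptions]\label{lem:inherit}
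Let $\mu\ge0$, $0<\eta\le1/H$ and $\Lambda:=\eta K(1-\eta\mu)^{K-1}\le\eta K$. Under Assumption~\ref{ass:reg}, for every matrix $X$,
\[
\norm{[C_m,X]}\le\Lambda\norm{[A_m,X]},\quad \norm{[C_m,C_n]}\le\Lambda^2\norm{[A_m,A_n]},\quad \norm{C_m-C_n}\le\Lambda\norm{A_m-A_n}.
\]
\end{lemma}
\begin{proof}
Let $Y_m:=I-\eta A_m$, so that $\norm{Y_m}\le1-\eta\mu$. The first and third claims follow from
\[
[Y_m^K,X]=\sum_{i=0}^{K-1}Y_m^i[Y_m,X]Y_m^{K-1-i},\qquad Y_m^K-Y_n^K=\sum_{i=0}^{K-1}Y_m^i(Y_m-Y_n)Y_n^{K-1-i}.
\]
The second claim is the first one applied twice.
\end{proof}

Let $\bar x^\star$ be the average of the $x_m^\star$, and let $\zeta^2:=\avg\norm{x_m^\star-\bar x^\star}^2$. The fixed point of~\eqref{eq:lgd} is $x_\infty=C^{-1}\avg C_mx_m^\star$.

\begin{corollary}[Fixed-point Discrepancy]\label{cor:fixed}
Under Assumptions~\ref{ass:reg} and~\ref{ass:gamma}, for all $0<\eta\le1/H$ and $K\ge1$,
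\[
\norm{x_\infty-x^\star}\le2\Big(\sqrt M+\sqrt2\,M^{1/4}\frac\gamma\mu\Big)\zeta .
\]
\end{corollary}
\begin{proof}
For a unit vector $w$, we have $\ip{w}{x_\infty-\bar x^\star}=\avg\ip{C_mC^{-1}w}{x_m^\star-\bar x^\star}$. By Cauchy--Schwarz and Lemmas~\ref{lem:key} and~\ref{lem:inherit}, this is at most $(\sqrt M+\sqrt2M^{1/4}\Lambda\gamma\norm{C^{-1}})\zeta$. The eigenvalues of $C$ are at least $1-(1-\eta\mu)^K\ge\Lambda\mu$. Thus $\norm{x_\infty-\bar x^\star}$ is at most half the stated bound. The same holds for $x^\star$, which is the fixed point when $K=1$.
\end{proof}
In~\cite[Section 4.1]{thesis}, the corresponding factor is of order $\tau/\mu$ for large $K$. For commuting Hessians, the factor above does not depend on the conditioning at all.

\subsection{A Nearly Min-Max Optimal Algorithm}

\begin{theorem}[Upper Bound]\label{thm:ub}
Under Assumptions~\ref{ass:reg}--\ref{ass:gamma}, for every $\epsilon\in(0,1)$ there is a linear-span algorithm that returns $\hat x$ with $\norm{\hat x-x^\star}\le\epsilon\norm{x^\star}$ after
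\[
O\big(\Gamma\,\log(2\kappa)\,\log(2\kappa/\epsilon)\big)
\]
rounds. In each round the server broadcasts one model, every machine takes at most $\kappa$ gradient steps of size $1/H$, and the server receives only the averaged model.
\end{theorem}

We first define the levels of the algorithm. For $j\ge0$ and a shift $\lambda\ge0$, let
\[
h_j:=2^{-j}H,\qquad A_{m,j}:=h_j\big(I-(I-A_m/H)^{2^j}\big),\qquad S_j:=\lambda I+\avg A_{m,j}.
\]
Then $S_0=A+\lambda I$ and $0\prec A_{m,j}\preceq h_jI$. We use one of two parameter choices,
\begin{equation}\label{eq:choices}
(\rho,\lambda)=(3M,\ \gamma M^{-1/4})\qquad\text{or}\qquad(\rho,\lambda)=(1,\ \tau).
\end{equation}

\begin{lemma}[Doubling the Local Steps]\label{lem:approx}
For either choice in~\eqref{eq:choices} and all $j\ge0$,
\[
S_j^{-1}\preceq S_{j+1}^{-1}\preceq S_j^{-1}+\frac{\rho}{h_j}I .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inherit}, the matrices $A_{1,j},\dots,A_{M,j}$ satisfy Assumptions~\ref{ass:tau} and~\ref{ass:gamma}. Let $\bar A$ be their average. We claim that
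\[
\avg\norm{A_{m,j}y}^2\le\rho\big(\norm{\bar Ay}^2+\lambda^2\norm y^2\big)\le\rho\norm{S_jy}^2 .
\]
For the first choice, use Lemma~\ref{lem:key} and $(s+\sqrt2s')^2\le3(s^2+s'^2)$. For the second, write the left side as $\norm{\bar Ay}^2+\avg\norm{(A_{m,j}-\bar A)y}^2$.

The definition gives $A_{m,j+1}=A_{m,j}-A_{m,j}^2/(2h_j)$. So the matrix $E:=S_j^{-1/2}(S_j-S_{j+1})S_j^{-1/2}$ satisfies $0\preceq E\preceq I/2$, and the claim gives $E\preceq\rho S_j/(2h_j)$. Hence
\[
I\preceq S_j^{1/2}S_{j+1}^{-1}S_j^{1/2}=(I-E)^{-1}\preceq I+2E\preceq I+\frac\rho{h_j}S_j. \qedhere
\]
\end{proof}

We use two known facts about Chebyshev polynomials.
\begin{enumerate}
\item[(F1)] The degree-$k$ polynomial defined by $p(\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}$ satisfies $p(0)=1$ and $p(s)^2\big(1+\frac43k(k+1)s\big)\le1$ for $s\in[0,1]$~\cite[Section 3.1 and Appendix A]{lottes}.
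\item[(F2)] Let $P$ and $A$ be positive definite, with the spectrum of $PA$ in $[a,a']$ for some $a>0$. Started from $0$, the $i$-th iterate of the preconditioned Chebyshev iteration for $Ax=b$ satisfies $\norm{A^{1/2}(x_i-x^\star)}\le2e^{-2i\sqrt{a/a'}}\norm{A^{1/2}x^\star}$. Each iteration uses one product with $A$ and one with $P$~\cite{gv}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
\emph{Step 1: A product with $S_j$ costs one round.} Let $\Phi_j$ be the map~\eqref{eq:lgd} with $\eta=1/H$, $K=2^j$ and $\beta=1$. Then $S_jw=\lambda w+h_j(w-\Phi_j(w)+\Phi_j(0))$ and $b=H\Phi_0(0)$. The server obtains each $\Phi_j(0)$ once.

\emph{Step 2: The preconditioner.} Let $\ell:=\lambda+\mu$, and let $J\le\lceil\log_2\kappa\rceil$ be the least $j\ge0$ with $h_j\le\ell$. Take $p$ from (F1) with $k=\lceil\sqrt{2\rho}\,\rceil$. For $j<J$, put $T_j:=p(S_j/(2h_j))$ and $O_j:=(I-T_j)S_j^{-1}$. Note that $O_j$ is a polynomial of degree $k-1$ in $S_j$. Define
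\[
P_J:=\frac{5}{2\ell}I,\qquad P_j:=(I-T_j^2)S_j^{-1}+T_jP_{j+1}T_j .
\]
The server computes $P_jw$ by the three assignments
\[
x\gets O_jw,\qquad x\gets x+P_{j+1}(w-S_jx),\qquad x\gets x+O_j(w-S_jx).
\]
So a product with $P_0$ costs $2kJ$ rounds. Each of them has $K=H/h_j\le\kappa$.

\emph{Step 3: We have $S_j^{-1}\preceq P_j\preceq5S_j^{-1}$ for all $j\le J$.} Since $h_J\ge\mu/2$, we have $A_{m,J}\succeq h_J(1-e^{-\mu/h_J})I\succeq\frac25\mu I$. Thus $\frac25\ell I\preceq S_J\preceq2\ell I$, which proves the claim for $j=J$.

Let $j<J$ and assume the claim for $j+1$. Lemma~\ref{lem:approx} gives $P_{j+1}\succeq S_j^{-1}$, and so $P_j\succeq S_j^{-1}$. It also gives $P_j\preceq f(S_j/(2h_j))S_j^{-1}$, where
\[
f(s):=1-p(s)^2+5p(s)^2(1+2\rho s)=1+4p(s)^2\big(1+\tfrac52\rho s\big).
\]
The spectrum of $S_j/(2h_j)$ lies in $[0,1]$, because $h_j>\lambda$. On this interval $f\le5$ by (F1), because $\frac43k(k+1)\ge\frac52\rho$.

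\emph{Step 4: The outer iteration.} By Step 3, the spectrum of $P_0A$ lies in $[\mu/\ell,5]$. By (F2), $O(\sqrt{\ell/\mu}\,\log(2\kappa/\epsilon))$ iterations suffice, and each costs $2kJ+1$ rounds. The total is
\[
O\Big(\sqrt{\rho(1+\lambda/\mu)}\,\log(2\kappa)\log(2\kappa/\epsilon)\Big).
\]
The two choices in~\eqref{eq:choices} give the two terms of the minimum in~\eqref{eq:Gamma}.
\end{proof}

\begin{remark}[Comparison to Existing Results]
Take $\tau=H/2$ and $\gamma\le M^{1/4}\mu$. The best guarantees in terms of $\tau$ are of order $\sqrt\kappa$, and centralized methods need that many rounds even when $\gamma=0$~\cite{nesterov}. Theorem~\ref{thm:ub} needs $\sqrt M$ rounds, up to logarithms. So local updates can give an exponential saving in $\kappa$ even when $\tau$ is of the largest possible order.
\end{remark}

\begin{remark}[Stochastic Gradients]
The queries and the output are affine functions of finitely many gradient errors, with coefficients bounded independently of $d$. If each gradient is replaced by a large enough mini-batch, then with high probability the queries stay bounded and the error is at most $2\epsilon B$. So for large $K$ and $\varrho$, the rate $\tilde\Theta(\Gamma)$ is also the min-max rate in the model of Theorem~\ref{thm:rand}.
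\end{remark}

\begin{remark}[Third-order Smooth Objectives]\label{rem:third}
Let the $F_m$ be $\mu$-strongly convex and $H$-smooth with $Q$-Lipschitz Hessians, and let the machines compute Hessian-vector products. Suppose that Assumptions~\ref{ass:tau} and~\ref{ass:gamma} hold only for the Hessians at $x^\star$. At distance $r\le\mu^2/(4HQ)$ from $x^\star$, they hold with $\tau+\mu$ and $\gamma+\mu$, which at most doubles $\Gamma$. An exact Newton step leaves an error of at most $Qr^2/(2\mu)\le r/8$. Computing this step by Theorem~\ref{thm:ub} with $\epsilon=1/4$ leaves at most $r/8+9r/32<r/2$. Thus, after a burn-in that does not depend on the target accuracy, each halving of the error costs $O(\Gamma\log^2(2\kappa))$ rounds.
\end{remark}

\subsection{Does Vanilla Local GD Benefit Too?}

We return to the setting that prompted our question: convex quadratics with a shared minimizer. There the worst-case error of Local GD is of order $HB^2/R$~\cite{patel24,thesis}. Under an averaged form of Assumption~\ref{ass:tau}, it is of order $\frac{HB^2}{KR}+\min\{\frac{HB^2}{R},\frac{\tau B^2}{\sqrt R}\}$~\cite{patel26}. Commutators lead to a different exponent. The following theorem is proved in Appendix~\ref{app:vanilla}.

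\begin{theorem}[Local GD with a Shared Optimum]\label{thm:vanilla}
Let Assumptions~\ref{ass:reg} and~\ref{ass:gamma} hold with $\mu=0$, and let $x^\star$ minimize every $F_m$. With $\beta=1$ and $\eta=\min\{1/H,\ K^{-1}(M^2\gamma^4R)^{-1/4}\}$, the last iterate of Local GD satisfies, for a numerical constant $c_2$,
\[
F(x_R)-F(x^\star)\le\frac{HB^2}{KR}+c_2\frac{\sqrt M\,\gamma B^2}{R^{3/4}}+HB^2e^{-R/(2M)} .
\]
Conversely, for even $M$ and every $R\ge1$, there is such an instance on which all choices of $K$, $\eta$ and $\beta$ give
\[
F(x_R)-F(x^\star)\ge\frac1{75}\min\Big\{\frac{HB^2}{R},\ \frac{\gamma B^2}{R^{3/4}}\Big\}.
\]
\end{theorem}

\section{Conclusion}

Local updates save communication when the Hessians are close, and they also do so when the Hessians nearly commute. For quadratics, the rate~\eqref{eq:Gamma} accounts for both effects up to logarithms. The second effect, unlike the first, weakens as the number of machines grows.

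\paragraph{Outlook and Open Problems.} Our bounds are not tight in their logarithmic factors. In the regime of Theorem~\ref{thm:lb}(b) and at high accuracy, they differ by one factor of $\log\kappa$. We have not shown that the factor $\sqrt M$ in Theorem~\ref{thm:vanilla} is necessary. Beyond quadratics, we have only the local result of Remark~\ref{rem:third}. It is open whether Hessians that commute at every point help without third-order smoothness.

\appendix
\section{Additional Details for Section~\ref{sec:lb}}\label{app:lb}

\subsection{A Single Block}

\begin{lemma}\label{lem:block}
For every integer $L\ge2$ there are an integer $D\ge\sqrt L/2$, commuting orthogonal projections $Z_1,\dots,Z_L$ on $\rr^{2^L}$, and unit vectors $u,v$ with the following properties. Write $Z:=\sum_lZ_l$ and $Z_S:=\prod_{l\in S}Z_l$.
\begin{enumerate}
\item[(i)] $\ip{v}{Z_Su}=0$ whenever $|S|\le D$. In particular, $u\perp v$.
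\item[(ii)] $\norm{Z_lu}^2=\norm{Z_lv}^2\le9/L$ for all $l$.
\item[(iii)] Let $0<\nu\le1$ and $G:=(Z+\nu I)^{-1}$. Then $\alpha:=\ip{u}{Gu}=\ip{v}{Gv}$ and $\alpha':=\ip{v}{Gu}$ satisfy $\alpha'\ge1/(524\nu)$ and $0\le\alpha-\alpha'\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal T_\infty:=\{2,3\}\cup\{i^2:i\ge0\}$, $\mathcal T:=\mathcal T_\infty\cap[0,L]$ and $D:=|\mathcal T|-2$. Then $D=L-1$ for $L\le3$, and $D=\lfloor\sqrt L\rfloor+1$ otherwise. For $k\in\mathcal T$, let $\psi(k)$ be proportional to $\prod_{k'\in\mathcal T\setminus\{k\}}(k'-k)^{-1}$, scaled so that $\psi(0)>0$ and $\sum_k|\psi(k)|=1$. Set $\psi=0$ outside $\mathcal T$. The functional $f\mapsto\sum_k\psi(k)f(k)$ is a multiple of a divided difference of order $D+1$, so it vanishes on polynomials of degree at most $D$. In particular, the positive and negative parts of $\psi$ each have mass $1/2$.

We next bound the decay of $\psi$. For $k\in\mathcal T\setminus\{0\}$,
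\[
\frac{|\psi(k)|}{\psi(0)}=\prod_{k'\in\mathcal T\setminus\{0,k\}}\frac{k'}{|k'-k|}\le\prod_{k'\in\mathcal T_\infty\setminus\{0,k\}}\frac{k'}{|k'-k|},
\]
because every added factor exceeds $1$. Euler's product for the sine evaluates the right side. For $k=2$ it equals $3\pi\sqrt2/|\sin(\pi\sqrt2)|<14$, and for $k=3$ it equals $2\pi\sqrt3/|\sin(\pi\sqrt3)|<15$. For $k=i^2$ it equals $12/|(i^2-2)(i^2-3)|$, which is $6$ for $i=1,2$ and at most $24/i^4$ for $i\ge3$. Summing these bounds gives
\begin{equation}\label{eq:psi}
\psi(0)\ge\frac1{43},\qquad\sum_kk|\psi(k)|\le4+\frac12\sum_{i\ge3}\frac{24}{i^2}\le9 .
\end{equation}

Index the coordinates by $z\in\{0,1\}^L$, and let $|z|$ be the number of ones in $z$. Let $Z_l$ be multiplication by $z_l$, and set
\[
u(z):=\sqrt{|\psi(|z|)|\Big/\tbinom{L}{|z|}},\qquad v(z):=\operatorname{sign}(\psi(|z|))\,u(z).
\]
Then $\ip{v}{Z_Su}=\sum_k\psi(k)\binom{k}{|S|}/\binom{L}{|S|}$. Since $\binom{k}{|S|}$ is a polynomial of degree $|S|$ in $k$, this proves (i). Both squared norms in (ii) equal $\frac1L\sum_kk|\psi(k)|$, so (ii) follows from~\eqref{eq:psi}.

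For (iii), both expressions for $\alpha$ equal $\sum_k|\psi(k)|/(k+\nu)$. By partial fractions and $\sum_{k\in\mathcal T\setminus\{0\}}1/k<5/2$,
\[
\alpha'=\sum_k\frac{\psi(k)}{k+\nu}=\frac{\psi(0)}{\nu}\prod_{k\in\mathcal T\setminus\{0\}}\frac{k}{k+\nu}\ge\frac{e^{-5/2}}{43\nu}\ge\frac1{524\nu}.
\]
Finally, $\alpha-\alpha'=2\sum_{\psi(k)<0}|\psi(k)|/(k+\nu)$ lies in $[0,1]$, because $\psi(k)<0$ implies $k\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
In both instances below, all machines have the same linear term $b$, which we scale so that $\norm{x^\star}=B$. We will exhibit subspaces such that, for all $m$ and $0\le r<R$,
\begin{equation}\label{eq:flag}
b\in\mathcal W_0,\qquad\mathcal W_r\subseteq\mathcal W_r^m\subseteq\mathcal W_{r+1},\qquad A_m\mathcal W_r^m\subseteq\mathcal W_r^m .
\end{equation}
By induction $\mathcal K_R\subseteq\mathcal W_R$, so it suffices to bound $\mathrm{dist}(x^\star,\mathcal W_R)$ from below. We take $c_1=10^{-4}$.

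\paragraph{Case 1: $\tau\ge4M\mu$ and $\gamma\ge12M^{1/4}\mu$.}
Let
\[
h:=\min\Big\{\frac\tau2,\ \frac{\gamma M^{3/4}}6\Big\}\ge2M\mu,\qquad\nu:=\frac{M\mu}h\le1 .
\]
Whichever term attains the minimum, we have $\Gamma\le4\sqrt{h/\mu}$. Apply Lemma~\ref{lem:block} with $L=M$ and this $\nu$. Define $q\in(0,1)$ and $\theta\in(0,1]$ by
\[
q+\frac1q=\frac{1+2\alpha}{\alpha'},\qquad\theta:=\frac1{1+\alpha-q\alpha'} .
\]
By (iii), $2<q+1/q\le2+1572\nu$. Since $q+1/q-2\ge(\ln q)^2$, we obtain
\begin{equation}\label{eq:q}
q\ge\frac1{1574}\qquad\text{and}\qquad q\ge e^{-40\sqrt\nu}.
\end{equation}

\emph{The instance.} Let $j_0:=\lfloor R/D\rfloor+1$, and take the direct sum of $N:=2j_0$ blocks. Write $u_j,v_j$ for the copies of $u,v$ in block $j$, and let $Z_m$, $Z$ and $G$ act on all blocks at once. Put $a_j:=v_j-u_{j+1}$ for $j<N$, and define
\[
V:=\sum_{j<N}a_ja_j^T+\theta v_Nv_N^T,\qquad A_m:=\mu I+hZ_m+\frac hMV,\qquad b\propto u_1 .
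\]

\emph{The assumptions hold.} The vectors $u_j,v_j$ are orthonormal, so $0\preceq V\preceq2I$. Hence $\mu I\preceq A_m\preceq(\mu+2h)I\preceq HI$. Also $\norm{A_m-A_n}\le h\le\tau$. By (ii), the restriction of $Z_m$ to $\spn\{u_j,v_j\}$ has norm at most $\sqrt{18/M}$. As $Z_m$ preserves the blocks, the same bound holds on the sum of these planes, which contains the range of $V$. So $\norm{Z_mV}\le9/\sqrt M$, and
\[
\norm{[A_m,A_n]}=\frac{h^2}M\norm{[Z_m-Z_n,V]}\le\frac{36h^2}{M^{3/2}}\le\gamma^2 .
\]

\emph{The solution.} We have $A=\frac hM(\nu I+Z+V)$. Let $x:=\sum_{j=1}^Nq^{j-1}G(u_j-qv_j)$. Then
\[
(\nu I+Z)x=u_1-\sum_{j<N}q^ja_j-q^Nv_N .
\]
The definition of $q$ gives $\alpha'-q\alpha=q(1+\alpha-q\alpha')$. Therefore
\[
\ip{a_j}{x}=q^{j-1}(\alpha'-q\alpha)-q^j(\alpha-q\alpha')=q^j,\qquad\theta\ip{v_N}{x}=\theta q^{N-1}(\alpha'-q\alpha)=q^N .
\]
It follows that $(\nu I+Z+V)x=u_1$, so $x^\star\propto x$. In particular, the norm of block $j$ of $x^\star$ is proportional to $q^j$.

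\emph{The reachable subspaces.} For $0\le s\le D$, let $\mathcal U_{j,s}$ be the sum of the whole blocks $1,\dots,j-1$ and $\spn\{Z_Su_j:|S|\le s\}$. By (i), $\mathcal U_{j,D}$ is orthogonal to $v_N$ and to every $a_i$ with $i\ge j$. The remaining $a_i$ lie in $\mathcal U_{j,0}$. So $V\mathcal U_{j,D}\subseteq\mathcal U_{j,0}$, and every subspace between $\mathcal U_{j,0}$ and $\mathcal U_{j,D}$ is invariant under $V$.

For $r=(j-1)D+s\le R$ with $0\le s<D$, set $\mathcal W_r:=\mathcal U_{j,s}$ and $\mathcal W_r^m:=\mathcal W_r+Z_m\mathcal W_r$. The subspace $\mathcal W_r^m$ is invariant under the projection $Z_m$. It lies between $\mathcal U_{j,0}$ and $\mathcal U_{j,s+1}$, so it is also invariant under $V$. Together with $\mathcal U_{j,D}\subseteq\mathcal U_{j+1,0}$, this proves~\eqref{eq:flag}.

\emph{The error.} The subspace $\mathcal W_R$ is supported on the first $j_0$ blocks. Hence
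\[
\frac{\mathrm{dist}(x^\star,\mathcal W_R)^2}{B^2}\ge\frac{q^{2j_0}-q^{4j_0}}{1-q^{4j_0}}\ge\frac{q^{2j_0}}2 .
\]
Now use~\eqref{eq:q}, $j_0\le1+R/D$ and $\sqrt\nu/D\le2\sqrt{\mu/h}\le8/\Gamma$. They give
\[
\mathrm{dist}(x^\star,\mathcal W_R)\ge\frac{B}{2300}\,e^{-320R/\Gamma}.
\]
This proves (b), and it proves (a) in this case.

\paragraph{Case 2: $\tau<4M\mu$ or $\gamma<12M^{1/4}\mu$.}
Only (a) remains. In this case $\Gamma\le5\min\{\sqrt M,\sqrt{\tau/\mu}\}$. Since $1\le R\le c_1\Gamma$, we have $\tau\ge8\mu$. Apply Lemma~\ref{lem:block} with $L:=\min\{M,\lfloor\tau/(4\mu)\rfloor\}\ge2$. As $L\ge\min\{M,\tau/(8\mu)\}$, we get $D\ge\Gamma/30\ge R$.

Let $h:=2L\mu\le\tau/2$ and $b\propto u$. For each $l\in[L]$, give the Hessian $\mu I+hZ_l$ to $\lfloor M/L\rfloor$ machines. Give $\mu I$ to any remaining machines. These Hessians commute, and Assumptions~\ref{ass:reg}--\ref{ass:gamma} hold. Their average is $\omega(Z+\nu I)$, where $\omega:=h\lfloor M/L\rfloor/M\ge\mu$ and $\nu:=\mu/\omega\le1$. So $x^\star\propto Gu$.

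Property~\eqref{eq:flag} holds with $\mathcal W_r:=\spn\{Z_Su:|S|\le r\}$ and $\mathcal W_r^m:=\mathcal W_r+A_m\mathcal W_r$. By (i), $v\perp\mathcal W_R$. Since $\norm{Gu}\le1/\nu$, property (iii) gives
\[
\mathrm{dist}(x^\star,\mathcal W_R)\ge B\frac{\ip{v}{Gu}}{\norm{Gu}}\ge\frac B{524}.
\]
This finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rand}}
Take the instance just constructed, let $d_0$ be its dimension, and write $A_m=\mu I+E_m$. Draw $U\in\rr^{d\times d_0}$ uniformly among the matrices with orthonormal columns. Give machine $m$ the Hessian $\mu I+UE_mU^T$ and the linear term $Ub$. The assumptions still hold, and the minimizer is $Ux^\star$.

\emph{The oracle.} Let $\Pi^m_0:=0$ and $\Pi^m_{R+1}:=I$. For $s\in[R]$, let $\Pi^m_s$ be the orthogonal projection onto $\mathcal W^m_{s-1}$. By~\eqref{eq:flag}, the ranges of these projections are nested and invariant under $E_m$. Fix $\delta>0$ and let $p:=1/(8MKR)$. Given a query $x$, put $z:=U^Tx$. Let $s$ be the largest index in $[R+1]$ with $\norm{(\Pi_s^m-\Pi_{s-1}^m)z}>\delta$, or $s=0$ if there is none. The oracle draws a fresh $\xi\sim\mathrm{Bernoulli}(p)$ and returns
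\[
\mu x-Ub+UE_m\Big(\Pi_s^mz+\frac\xi p\,(z-\Pi_s^mz)\Big).
\]
This is unbiased, with variance at most $H^2(R+1)\delta^2/p$. Choose $\delta$ so that the variance is at most $\sigma^2$ and $\delta\le\frac12\mathrm{dist}(x^\star,\mathcal W_R)$.

\emph{An idealized run.} Run the algorithm with the same seed against a second oracle. This oracle always takes $\xi=0$, and in round $r$ it considers only the indices $s\le r$. By~\eqref{eq:flag} and induction, every query $x$ of machine $m$ in round $r$ is a function of the seed and of the restriction of $U$ to $\mathcal W^m_{r-1}$. Given these, $U$ maps $(\mathcal W^m_{r-1})^\perp$ into $(U\mathcal W^m_{r-1})^\perp$ by a uniformly random isometry. Hence
\[
\mathbb E\norm{(I-\Pi^m_r)U^Tx}^2\le\frac{d_0\varrho^2}{d-d_0}.
\]
Likewise, the output $\hat x$ depends on $U$ only through its restriction to $\mathcal W_R$, so the same bound holds for $\mathbb E\,\mathrm{dist}(U^T\hat x,\mathcal W_R)^2$. For large $d$, Markov's inequality and a union bound show that these $MKR+1$ distances are all at most $\delta$ with probability at least $7/8$.

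\emph{The true run.} With probability at least $7/8$, all the variables $\xi$ vanish. When both events occur, no index $s>r$ qualifies in round $r$, so the two runs agree query by query. In that case
\[
\norm{\hat x-Ux^\star}\ge\norm{U^T\hat x-x^\star}\ge\mathrm{dist}(x^\star,\mathcal W_R)-\delta\ge\tfrac12\mathrm{dist}(x^\star,\mathcal W_R).
\]
This has probability at least $3/4$ on average over $U$, and hence also for some fixed $U$.\qed

\section{Additional Details for Section~\ref{sec:ub}}\label{app:vanilla}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:vanilla}}
Let $t:=\eta K$, and let $\Pi$ be the spectral projection of $C$ onto $[0,1/(4M)]$. Its range contains the directions in which Local GD is slow. We show that no machine has much curvature there, by an argument in the style of Davis and Kahan~\cite{dk}.

Fix a smooth function $\chi$ that equals $1$ on $[1,2]$ and vanishes outside $[3/4,3]$. Let $h$ range over $\{2^i/t:i\ge0\}$. An eigenvalue $a\le1/t$ of $A_m$ satisfies $1-(1-\eta a)^K\ge1-e^{-ta}\ge ta/2$. A larger eigenvalue lies in $[h,2h]$ for some $h$. Therefore
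\begin{equation}\label{eq:dyadic}
A_m\preceq\frac2tC_m+\sum_h2h\,\chi(A_m/h)^2 .
\end{equation}
Write $\chi(s)=\int\hat\chi(\omega)e^{\mathrm i\omega s}d\omega$ and $c_\chi:=\int|\omega\hat\chi(\omega)|\,d\omega<\infty$. For symmetric $X$, Duhamel's formula gives $\norm{[C,e^{\mathrm i\omega X}]}\le|\omega|\,\norm{[C,X]}$. Lemma~\ref{lem:inherit} gives $\norm{[C,A_m]}\le t\gamma^2$. Thus $\norm{[C,\chi(A_m/h)]}\le c_\chi t\gamma^2/h$.

Let $Y:=\chi(A_m/h)\Pi$, and suppose that $y:=\norm Y>0$. Take a unit vector $w$ with $Y^TYw=y^2w$. Both $w$ and $Cw$ lie in the range of $\Pi$. On the range of $\chi(A_m/h)$, the eigenvalues of $C_m$ are at least $1-e^{-3/4}\ge1/2$. Since $C\succeq C_m/M$,
\[
\frac{y^2}{2M}\le\ip{Yw}{CYw}=\ip{Yw}{[C,\chi(A_m/h)]w}+\ip{Yw}{YCw}\le y\,\frac{c_\chi t\gamma^2}h+\frac{y^2}{4M}.
\]
The last step uses $\ip{Yw}{YCw}=y^2\ip{w}{Cw}$. Hence $y\le4c_\chi Mt\gamma^2/h$. Insert this into~\eqref{eq:dyadic}, use $\sum_h1/h=2t$, and average over $m$. We get
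\[
\Pi A\Pi\preceq\frac2tC+64c_\chi^2M^2\gamma^4t^3I .
\]
By~\eqref{eq:lgd}, the error is $\Delta:=x_R-x^\star=-(I-C)^Rx^\star$, where $0\preceq C\preceq I$. Since $s(1-s)^{2R}\le1/(2R)$ on $[0,1]$,
\[
F(x_R)-F(x^\star)\le\ip{\Pi\Delta}{A\Pi\Delta}+H\norm{\Delta-\Pi\Delta}^2\le B^2\Big(\frac1{tR}+64c_\chi^2M^2\gamma^4t^3+He^{-R/(2M)}\Big).
\]
Substituting $t=\min\{K/H,(M^2\gamma^4R)^{-1/4}\}$ gives the claim.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:vanilla}}
We rescale the two-dimensional instance of~\cite{patel24} and~\cite[Section 3.2]{thesis}. Let $h:=\min\{H,\gamma R^{1/4}\}$ and $a:=1/(8R)$. Let $\Pi_1,\Pi_2$ be rank-one projections at angle $\vartheta$, where $\cos\vartheta=1-2a$. Give the Hessian $h\Pi_1$ to half of the machines and $h\Pi_2$ to the others. Their commutator has norm $h^2\sin\vartheta\cos\vartheta\le h^2/\sqrt{2R}\le\gamma^2$.

The matrix $\bar\Pi:=(\Pi_1+\Pi_2)/2$ has eigenvalues $1-a$ and $a$. Let the shared minimizer $x^\star$ have component $B/\sqrt2$ along each eigenvector. A round multiplies the error by $I-s\bar\Pi$, where $s:=\beta(1-(1-\eta h)^K)$. If $|1-s(1-a)|\ge1$, the first component alone costs at least $h(1-a)B^2/4$. Otherwise $0<s<16/7$, and by Bernoulli's inequality the second component costs
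\[
\frac{haB^2}4(1-sa)^{2R}\ge\frac{haB^2}4\cdot\frac37 .
\]
Both quantities are at least $hB^2/(75R)$.\qed

\end{document}
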